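\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\law}{\mathcal L}
\newcommand{\Ell}{\operatorname{Ell}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bA}{\bm A}
\newcommand{\bL}{\bm L}
\newcommand{\bV}{\bm V}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\bmu}{\bm\mu}
\newcommand{\blambda}{\bm\lambda}
\newcommand{\btau}{\bm\tau}
\newcommand{\bb}{\bm b}
\newcommand{\be}{\bm e}
\newcommand{\mm}{\bm m}
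\newcommand{\bs}{\bm s}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}
\newcommand{\dd}{\,\mathrm d}
\setlist{leftmargin=*}

\begin{document}

\begin{frontmatter}
\title{Fuzzy vectors from finitely many statistics:\\ Marginal neutrality, carrying and sparsest summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\small
A fuzzy vector that represents an uncertain quantity is often computed from a few summary statistics. Schneider and Schneider showed that, if these are the mean and the covariance, affine consistency forces compact convex cuts to be Mahalanobis ellipsoids. We show that from rank two on the statistics need not be prescribed.
We consider affine-consistent constructions defined on all laws with a finite moment of order \(r>1\). They may use any finite number of statistics that are continuous along mixtures, and the marginal of a coordinate must depend only on the law of that coordinate and on the rank. Constructions from the mean and covariance meet both conditions automatically.
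At every rank \(p\ge2\) we prove the following. For \(2\le r<4\) these constructions are exactly the Mahalanobis ones. For general \(r\), each cut is the mean alone, or it is a function of the moments up to an even order \(k\le r\) and lies between two multiples of the \(L_k\)-centroid body. Non-ellipsoidal cuts appear at \(r=4\). They need at least \(p+\binom{p+3}{4}\) statistics, and this bound is attained. They are impossible if the statistics are expectations and are always reproduced by a selection of full rank.
If the statistics are expectations and \(2\le r<3\), affine consistency alone gives Mahalanobis cuts for all laws with a density.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

What is known about an uncertain multivariate quantity is usually a finite list of numbers. The list may contain means and covariances, but also quantiles, probabilities of events, robust measures of scatter or coefficients of skewness. Schneider and Schneider \cite{SS} determined the fuzzy vectors that can be built from one such list, the mean \(\bmu\) and the covariance \(\bSigma\). Their main theorem \cite[Theorem~3.4]{SS} says that a construction with compact convex cuts commutes with injective affine maps if and only if its cuts are Mahalanobis ellipsoids whose radii depend only on the level and the rank. They leave open what happens with more information, for instance third moments. We ask what can be built from an arbitrary finite list.

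We keep their requirement of \emph{affine consistency} and replace the hypothesis that the input is \((\bmu,\bSigma)\) by two of its consequences. The first is \emph{finite determination}. The fuzzy vector is some function of finitely many statistics, which may be nonlinear and need only be continuous along mixtures. The second is \emph{marginal neutrality}. At a given rank, what the fuzzy vector says about one coordinate depends only on the law of that coordinate. No continuity or measurability of the construction itself is assumed.

Theorem~\ref{thm:main} shows that, on laws with finite variance and at every rank \(p\ge2\), these weaker hypotheses give the same conclusion. The mean and the covariance are thus derived together with the ellipsoid. This remains true when third moments exist and may be used. More generally, on laws with a finite moment of order \(r>1\), every nontrivial cut is a function of the moments up to an even order \(k\le r\). The first non-ellipsoidal cuts occur at \(r=4\). Rank one is a true exception. Theorem~\ref{thm:linear} dispenses with marginal neutrality, and includes rank one, when the statistics are expectations and the law has a density. It gives Mahalanobis cuts for \(2\le r<3\).

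For \(r\ge4\) and \(p\ge2\), either of two further requirements singles out the ellipsoid again among these constructions. One is that a selection of full rank reproduce the statistics, provided these are expectations or determine the covariance (Theorem~\ref{thm:carrying}). The other is that the list be short (Theorem~\ref{thm:count}). In the plane the ellipse takes five numbers, whereas every non-Mahalanobis construction takes at least seven, and at least fourteen if they are expectations. Both bounds are attained.

\paragraph{Our contributions}
The new results are the characterization without prescribed statistics in rank at least two, its counterpart for expectations and laws with a density, the characterization through carrying, and the sharp counts. The central step is the proof that a finite list of arbitrary statistics can be replaced by a list of moments. Lemmas~\ref{lem:moments}, \ref{lem:regular} and~\ref{lem:reduction} are tools. We prove them for completeness and do not count them as contributions.

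\paragraph{Related work}
The closest work is \cite{SS}, from which we take affine consistency, radial profiles and carrying. Marginal neutrality is a rank-by-rank form of the projection property of depth regions studied by Dyckerhoff \cite{Dyckerhoff}. The link between convex bodies and sublinear functionals of projections appears there and in Molchanov and Turin \cite{MT}. Our functionals are close to the deviation measures of \cite{RUZ}.

Other axioms are known to force second moments. Virta \cite{Virta} shows that a scatter matrix which transforms correctly under all affine maps, and is Wasserstein continuous at Gaussian laws, is a multiple of the covariance. There the quadratic form, and hence the ellipsoid, is part of the hypothesis. Whitmeyer \cite{Whitmeyer} characterizes the variance by additivity under convolution and monotonicity in convex order. We assume neither a quadratic form nor additivity. That a finite list of statistics forces an algebraic structure is the theme of the Darmois--Koopman--Pitman theorem \cite{Koopman}. For lists of expectations, Rowland et al.\ \cite{Rowland} obtain moments from closure under Bellman updates. Like theirs, our Theorem~\ref{thm:linear} rests on the classical description of finite-dimensional invariant function spaces \cite{AK}.

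Several devices in the proofs are borrowed. Perturbations that are invisible in finitely many directions come from tomography \cite{SSW}. The Borsuk--Ulam theorem is a standard source of lower bounds for continuous encodings \cite{DHM}. Mass escaping to infinity is familiar from the truncated moment problem \cite{Schmudgen}. Lemma~\ref{lem:regular} adapts decompositions of the kind used for rearrangement-invariant linear functionals by Kwapie\'n \cite{Kwapien} and by Figiel and Kalton \cite{FK}.

\paragraph{Paper organization}
Section~\ref{sec:prelim} fixes the setting and studies functionals of one random variable. Section~\ref{sec:main} proves the characterization and tests its assumptions. Section~\ref{sec:carrying} treats carrying, Section~\ref{sec:count} counts statistics, and Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries and basic concepts}\label{sec:prelim}

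\subsection{Fuzzy vectors and affine transformations}

As in \cite{SS}, \(\F_d\) is the class of fuzzy vectors \(\xi\) on \(\R^d\) whose cuts \(C_\alpha(\xi)\), \(0\le\alpha\le1\), are nonempty, compact and convex. Here \(C_0(\xi)\) is the closure of the union of the other cuts. We describe \(\xi\) by its support functions
\[
 s_\xi(\alpha,\bu):=\max_{\bx\in C_\alpha(\xi)}\bu^\top\bx,\qquad\bu\in\R^d.
\]
For \(T(\bx)=\bA\bx+\bb\), the image \(T\cdot\xi\) has cuts \(TC_\alpha(\xi)\), so that
\begin{equation}\label{eq:image}
 s_{T\cdot\xi}(\alpha,\bu)=s_\xi(\alpha,\bA^\top\bu)+\bu^\top\bb.
\end{equation}
A \emph{radial profile} is a nonincreasing function \(\rho:[0,1]\to[0,\infty)\) that is left-continuous on \((0,1]\) and continuous at \(0\). These are exactly the radius functions of fuzzy vectors whose cuts are concentric balls. The Mahalanobis fuzzy vector \(\Ell(\bmu,\bSigma,\rho)\) has support functions \(\bu^\top\bmu+\rho(\alpha)\sqrt{\bu^\top\bSigma\bu}\).

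\subsection{Laws and summaries}

Throughout, \(r\in(1,\infty)\) is fixed, and \(\cP_d\) is the set of laws on \(\R^d\) with a finite absolute moment of order \(r\). The \emph{rank} of a law is the dimension of the affine hull of its support. We write \(\cP_p^\circ\) for the laws in \(\cP_p\) of rank \(p\), and \(\cP_p^+\) for those with an everywhere positive continuous density. Given \(P\), the vector \(\bX\) has law \(P\), mean \(\bmu\) and, if \(r\ge2\), covariance \(\bSigma\). The laws of \(T(\bX)\) and \(\bu^\top\bX\) are \(TP\) and \(\bu^\top P\). For \(1\le k\le r\), the centered \emph{\(L_k\)-centroid body} \(\cZ_k(P)\) is the compact convex set with support function \(\|\bu^\top(\bX-\bmu)\|_k\), compare \cite{LZ}.

The standard normal law on \(\R^p\) is \(\gamma\), and \(U\) is uniform on \((0,1)\). Since only laws matter, we enlarge probability spaces freely.

\begin{definition}[Summary]\label{def:summary}
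A \emph{summary} of length \(N\ge1\) is a map \(S:\cP_p^\circ\to\R^N\) such that, for all \(P_1,\dots,P_n\in\cP_p^+\), the value \(S(\sum_iw_iP_i)\) is continuous in the probability vector \((w_i)\). It is \emph{linear} if \(S(P)=(\int f_i\dd P)_{i\le N}\) for Borel functions \(f_i:\R^p\to\R\) that are integrable under every \(P\in\cP_p^\circ\).
\end{definition}

Moments, probabilities of events, quantiles of linear combinations, and continuous functions of these may all be entries of a summary.

\subsection{Moment geometry}

Fix \(k\ge1\). For a random vector \(\bX\) in \(\R^p\), or its law, let \(\mm(\bX)\) be the vector of all raw moments of orders \(1,\dots,k\). The set \(M\) of moment vectors of bounded \(\bX\) is convex. It lies in no hyperplane, so its interior \(\Omega_{p,k}\) is nonempty and equals the interior of \(\overline M\). By truncation, \(\mm(\bX)\in\overline M\) for every \(\bX\in L^k\).

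Let \(W_n\) equal \(n^{1/k}\) with probability \(1/n\), and \(0\) otherwise. Let \(\btau(\bV)\) be \(\mm(\bV)\) with the entries of order less than \(k\) replaced by zero. For bounded \(\bX,\bV\) and \(W_n\) independent of them, conditioning on \(W_n\) gives
\begin{equation}\label{eq:spike}
 \mm(\bX+W_n\bV)\longrightarrow\mm(\bX)+\btau(\bV).
\end{equation}

\begin{lemma}[Interior moment vectors]\label{lem:moments}
The set \(\Omega=\Omega_{p,k}\) has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If \(\bX\in L^k\) has a density, then \(\mm(\bX)\in\Omega\).
\item \(\Omega+\btau(\bV)\subseteq\Omega\) for every bounded \(\bV\).
\item Near any point of \(\Omega\), each \(\mm\) is the moment vector of a mixture \(\sum_iw_i(\mm)P_i\) of finitely many fixed laws with continuous weights. The \(P_i\) can be chosen compactly supported, or else in \(\cP_p^+\) with all moments finite.
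\end{enumerate}
\end{lemma}

\begin{proof}
If (i) failed, a supporting hyperplane would give a nonconstant polynomial \(q\ge0\) with \(\E q(\bX)=0\), although the zero set of \(q\) is null. By \eqref{eq:spike}, the open set \(\Omega+\btau(\bV)\) lies in \(\overline M\), which proves (ii). For (iii), take a simplex in \(\Omega\) with the given point in its interior, realize its vertices by compactly supported laws, and use barycentric coordinates. Convolving these laws with a narrow Gaussian moves the vertices arbitrarily little.
\end{proof}

\subsection{Spread functionals}

\begin{definition}[Spread functional]\label{def:spread}
A \emph{spread functional} assigns to every real random variable \(X\in L^r\) a real number \(D(X)\), depending only on its law, such that
\[
 D(aX+b)=aD(X)\quad(a\ge0,\ b\in\R),\qquad D(X+Y)\le D(X)+D(Y).
\]
It has \emph{order} \(k\) if \(k\) is the least positive integer such that, on bounded variables, \(D(X)\) is a function of \(\E X,\dots,\E X^k\).
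\end{definition}

\begin{lemma}[Regularity]\label{lem:regular}
For every spread functional \(D\) there is \(L<\infty\) with \(|D(X)-D(Y)|\le L\|X-Y\|_r\). Moreover, \(0\le D(\E[X\mid Z])\le D(X)\) for every random variable \(Z\).
\end{lemma}

\begin{proof}
\emph{Step 1: Conditionally centered variables.}
Let \(K\) be integer-valued, and let \(y_j>0\) satisfy \(y_K\in L^r\). Suppose that \(|Y|\le y_K\) and \(\E[Y\mid K]=0\). With \(U\) independent of \((Y,K)\), split
\[
 \frac{Y+y_K}{2y_K}+U=B+U'
\]
into its integer part \(B\in\{0,1\}\) and its fractional part \(U'\). Given \(K\), the variable \(U'\) is uniform, and therefore \(\E[B\mid K]=1/2\). In the identity
\[
 Y=2y_KU'-2y_KU+y_K(2B-1),
\]
the law of each term is thus fixed by that of \(y_K\). Hence \(D(Y)\) is at most a constant depending only on the law of \(y_K\).

\smallskip\noindent
\emph{Step 2: The Lipschitz bound.}
It suffices to prove \(D(X)\le L'\|X\|_r\) for centered \(X\) and some \(L'\). Otherwise there are centered \(X_n\) with \(\|X_n\|_r\le2^{-n}\) and \(D(X_n)\to\infty\). Realize them so that \(|X_n|=q_n(\omega)\), with \(\omega\) uniform on \((0,1)\) and \(q_n\) nonincreasing. Then \(q:=\sum_nq_n\) is nonincreasing and lies in \(L^r(0,1)\). For \(j\ge1\), put \(J=j\) on \(\{2^{-j}<\omega\le2^{1-j}\}\), and
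\[
 z_j:=1+q(2^{-j}),\qquad y_j:=\sum_{l\ge0}2^{-l}z_{j+l}=z_j+\tfrac12y_{j+1}.
\]
Then \(|X_n|\le z_J\in L^r\). Since \(r>1\), we also have \(\|y_J\|_r\le\sum_l2^{-l+l/r}\|z_J\|_r<\infty\).

Fix \(n\) and put \(t_j:=\E[X_n\one_{\{J\ge j\}}]\). Then \(t_1=0\) and \(|t_j|\le2^{-j}y_j\). The variables
\[
 Y_j:=(X_n+2^jt_{j+1})\one_{\{J=j\}}-2^{j-1}t_j\one_{\{J=j-1\}}
\]
are centered, satisfy \(|Y_j|\le y_j\), and add up to \(X_n\). For either parity, let \(K\) be the least integer \(\ge J\) of that parity. Then \(y_K\le2y_J\), and Step 1 applies to the sum of the \(Y_j\) of that parity. So \(D(X_n)\) is bounded above uniformly in \(n\), a contradiction.

\smallskip\noindent
\emph{Step 3: Conditioning.}
Take copies of \(X\) that are conditionally independent and identically distributed given \(Z\). Their averages have spread at most \(D(X)\) and converge to \(\E[X\mid Z]\) in \(L^r\). This gives the upper bound, and constant \(Z\) gives \(D\ge0\).
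\end{proof}

For \(p=1\) we write \(\be:=(0,\dots,0,1)^\top\in\R^k\) for the direction of the highest moment.

\begin{lemma}[Finite order]\label{lem:order}
Let \(D\ne0\) be a spread functional of order \(k\).
\begin{enumerate}[label=(\roman*)]
\item The order \(k\) is even and at most \(r\). For all \(X\in L^r\) we have \(D(X)=F(\mm(X))\), where \(F\) is continuous on \(\Omega_{1,k}\).
\item For each \(\mm\in\Omega_{1,k}\), the function \(t\mapsto F(\mm+t\be)\) is strictly increasing for large \(t\) and tends to infinity.
\item There are \(0<c\le C<\infty\) with \(c\|X-\E X\|_k\le D(X)\le C\|X-\E X\|_k\).
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(\Omega=\Omega_{1,k}\), and take \(U\) and \(W_n\) independent of all other variables. Order one would give \(D(X)=D(\E X)=0\) for bounded \(X\), and then \(D=0\) by continuity. So \(k\ge2\).

Define \(F\) on \(M\) by \(D(X)=F(\mm(X))\). Mixtures of finitely many fixed laws with convergent weights can be coupled to converge in \(L^r\). Hence \(F\) is continuous on \(\Omega\) by Lemmas~\ref{lem:moments}(iii) and~\ref{lem:regular}. On \(\Omega\), the function \(F\) does depend on the last coordinate. Otherwise \(D(X+\varepsilon U)=D(Y+\varepsilon U)\) for all bounded \(X,Y\) with the same first \(k-1\) moments, and letting \(\varepsilon\downarrow0\) would contradict the minimality of \(k\).

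\smallskip\noindent
\emph{Step 1: Parity.}
Let \(\mm=\mm(X)\in\Omega\) with \(X\) bounded. By \eqref{eq:spike} and Lemma~\ref{lem:moments}(ii),
\[
 G_{\mm}(s):=F(\mm+s^k\be)=\lim_nD(X+sW_n),\qquad s\in\R.
\]
Thus \(G_{\mm}\) is convex and locally Lipschitz. Choose \(a>0\) with \(\mm':=\mm-a^k\be\in\Omega\). For small \(s\),
\[
 G_{\mm}(s)-G_{\mm}(0)=G_{\mm'}\bigl((a^k+s^k)^{1/k}\bigr)-G_{\mm'}(a)=O(|s|^k).
\]
So \(G_{\mm}'(0)=0\), and convexity gives \(F(\mm+s^k\be)\ge F(\mm)\) for all \(\mm\in\Omega\) and \(s\in\R\). If \(k\) were odd, the same inequality for \(\mm+s^k\be\) and \(-s\) would give equality, and \(F\) would not depend on the last coordinate. Hence \(k\) is even.

\smallskip\noindent
\emph{Step 2: Growth.}
Let \(\kappa:=\liminf_nD(W_n)\). For \(s>0\), subadditivity gives
\[
 s\kappa-D(-X)\le G_{\mm}(s)\le G_{\mm}(0)+s\kappa.
\]
Some \(G_{\mm}(s)\) exceeds \(G_{\mm}(0)\), so \(\kappa>0\). Then every \(G_{\mm}\) tends to infinity, and (ii) follows by convexity. Since \(D(W_n)\le Ln^{1/k-1/r}\), we also get \(k\le r\). For any \(X\in L^r\), truncation and the continuity of \(D\) and \(F\) now give \(D(X+\varepsilon U)=F(\mm(X+\varepsilon U))\). The right side depends only on \(\mm(X)\) and \(\varepsilon\). Letting \(\varepsilon\downarrow0\) completes (i).

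\smallskip\noindent
\emph{Step 3: Upper bound.}
The vectors \(\mm(X+U)\) with \(\|X\|_k\le1\) form a bounded set. If they accumulated at the boundary of \(\Omega\), a supporting hyperplane would give a nonconstant polynomial \(q\ge0\) and a sequence with \(\E q(X_n+U)\to0\). This is impossible, because \(x\mapsto\E q(x+U)\) is a positive polynomial in one variable and so has a positive infimum. Hence \(F\) is bounded on this set. Since \(D(X)\le D(X+U)\) by Lemma~\ref{lem:regular}, the upper bound follows.

\smallskip\noindent
\emph{Step 4: Lower bound.}
Suppose that \(X_n\) is centered, \(\|X_n\|_k=1\) and \(D(X_n)\to0\). If \(\E|X_n|\to0\) along a subsequence, H\"older's inequality gives \(\mm(X_n)\to\be\) along it. Then \(G_{\mm(U)}(s)=\lim D(U+sX_n)\le D(U)\) for all \(s>0\), contrary to (ii).

Otherwise \(\E|X_n|\ge2a\) for some \(a>0\) and all \(n\). The variable \(B_n:=\E[X_n\mid\one_{\{X_n>0\}}]\) then takes one value \(\ge a\) and one value \(\le-a\). Let \(Y\) be centered with \(|Y|\le a\). Given \(Y\), choose between these two values so that the conditional mean is \(Y\). The resulting variable is centered and therefore has the law of \(B_n\). Lemma~\ref{lem:regular} gives \(D(Y)\le D(B_n)\le D(X_n)\to0\). Hence \(D=0\), a contradiction.
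\end{proof}

\section{Affine consistency and marginal neutrality}\label{sec:main}

A \emph{construction} is a family \(\Phi\) of maps \(\Phi_d:\cP_d\to\F_d\), \(d\ge1\).

\begin{definition}[Requirements on a construction]\label{def:axioms}
We call \(\Phi\)
\begin{enumerate}[label=(\roman*)]
\item \emph{affine-consistent} if \(\Phi_{d'}(TP)=T\cdot\Phi_d(P)\) for all \(P\in\cP_d\) and all injective affine maps \(T:\R^d\to\R^{d'}\),
\item \emph{marginally neutral} at rank \(p\) if, for \(P\in\cP_p^\circ\), the projection of \(\Phi_p(P)\) onto the first coordinate depends only on the first marginal of \(P\),
\item \emph{finitely determined} at rank \(p\) if some summary \(S\) \emph{determines} \(\Phi_p\), in the sense that \(S(P)=S(Q)\) implies \(\Phi_p(P)=\Phi_p(Q)\) for \(P,Q\in\cP_p^\circ\).
\end{enumerate}
\end{definition}

Every law of rank \(p\ge1\) is an injective affine image of a law in \(\cP_p^\circ\). An affine-consistent construction is therefore fixed at rank \(p\) by its values on \(\cP_p^\circ\).

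The constructions of \cite{SS} are the affine-consistent ones that depend only on \((\bmu,\bSigma)\). They clearly satisfy (iii), and they also satisfy (ii). Indeed, take two nonsingular moment pairs with the same first mean and variance, and with lower triangular Cholesky factors \(\bL\) and \(\bL'\). The map \(\bx\mapsto\bmu'+\bL'\bL^{-1}(\bx-\bmu)\) sends one pair to the other and preserves the first coordinate.

\begin{lemma}[Reduction to one variable]\label{lem:reduction}
Let \(\Phi\) be affine-consistent and marginally neutral at a rank \(p\ge2\). There are unique spread functionals \(D_\alpha\), \(0\le\alpha\le1\), such that
\begin{equation}\label{eq:representation}
 s_{\Phi_d(P)}(\alpha,\bu)=\bu^\top\bmu+D_\alpha(\bu^\top\bX)
\end{equation}
for all \(d\), all \(P\in\cP_d\) of rank \(p\), and all \(\bu\in\R^d\).
\end{lemma}

\begin{proof}
For nonconstant \(X\), let \(\varphi(X):=s_{\Phi_p(P)}(\alpha,\be_1)\), where \(P\in\cP_p^\circ\) has first marginal \(\law(X)\). Marginal neutrality makes this well defined. For constants put \(\varphi(b):=b\). Applying \eqref{eq:image} to translations, and to invertible matrices with first row \(\bu^\top\), gives
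\[
 \varphi(\bu^\top\bX+b)=s_{\Phi_p(P)}(\alpha,\bu)+b,\qquad P\in\cP_p^\circ.
\]
Because \(p\ge2\), any two real variables are affine functions of one vector in \(\R^p\) of rank \(p\). To obtain it, take a basis of their span modulo constants and append independent normal coordinates. Thus \(\varphi\) inherits sublinearity from support functions, and \(D_\alpha:=\varphi-\E\) is a spread functional. Formula \eqref{eq:representation} passes to every dimension by \eqref{eq:image}, and it determines \(D_\alpha\).
\end{proof}

\subsection{Characterization by finitely many statistics}

We now state the main result. For \(r=2\), part (i) gives the conclusion of \cite[Theorem~3.4]{SS} at all ranks \(p\ge2\) without assuming that the input is the moment pair.

\begin{theorem}[Characterization by finitely many statistics]\label{thm:main}
Let \(\Phi\) be an affine-consistent construction, and let \(p\ge2\).
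\begin{enumerate}[label=(\roman*)]
\item Let \(2\le r<4\). Then \(\Phi\) is marginally neutral and finitely determined at rank \(p\) if and only if there is a radial profile \(\rho_p\), necessarily unique, such that
\begin{equation}\label{eq:mahalanobis}
 \Phi_d(P)=\Ell(\bmu,\bSigma,\rho_p)\qquad\text{for all \(d\) and all \(P\in\cP_d\) of rank \(p\).}
\end{equation}
\item Let \(1<r<\infty\). Then \(\Phi\) is marginally neutral and finitely determined at rank \(p\) if and only if \eqref{eq:representation} holds with spread functionals \(D_\alpha\) each of which is zero or has an even order \(k(\alpha)\le r\). On laws of rank \(p\), the \(\alpha\)-cut is \(\{\bmu\}\) in the first case. In the second case,
\[
 \bmu+c_\alpha\cZ_{k(\alpha)}(P)\subseteq C_\alpha(\Phi_d(P))\subseteq\bmu+c'_\alpha\cZ_{k(\alpha)}(P)
\]
with positive constants \(c_\alpha,c'_\alpha\) that do not depend on \(P\) or \(d\).
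\end{enumerate}
\end{theorem}

In particular, for \(1<r<2\) only the crisp mean remains. We use the Borsuk--Ulam theorem \cite{Matousek} in the following form. A continuous map from the boundary of a centered cube in \(\R^{N+1}\) to \(\R^N\) takes equal values at some pair of opposite points.

\begin{proof}
For necessity, let a summary \(S\) of length \(N\) determine \(\Phi_p\). Fix \(\alpha\), and regard \(\varphi:=\E+D_\alpha\) as a function of laws on \(\R\). By Lemma~\ref{lem:reduction},
\begin{equation}\label{eq:determines}
 S(P)=S(Q)\quad\Longrightarrow\quad\varphi(\bu^\top P)=\varphi(\bu^\top Q)\ \text{ for all }\bu\in\R^p.
\end{equation}
We claim that \(D_\alpha\) has order at most \(N\). Suppose instead that two bounded variables \(X,Y\) share their first \(N\) moments and \(\varphi(X)\ne\varphi(Y)\). We shall find a law at which \(N+1\) values of the support function can be moved independently.

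\medskip\noindent
\emph{Step 1: A smooth path of laws.}
Let \(\bV\) be independent of \(X\) and \(Y\), with a density in \(C_c^\infty(\R^p)\). For \(0<\varepsilon<1\), \(0\le t\le1\) and \(\theta\in\R\), put
\begin{gather*}
 P_t:=\varepsilon\gamma+(1-\varepsilon)\bigl[(1-t)\law(X\be_1+\varepsilon\bV)+t\,\law(Y\be_1+\varepsilon\bV)\bigr]\in\cP_p^+,\\
 \bu_\theta:=\be_1+\theta\be_2,\qquad g_\theta(t):=\varphi(\bu_\theta^\top P_t).
\end{gather*}
By Lemma~\ref{lem:regular}, \(g_\theta(0)\to\varphi(X)\) and \(g_\theta(1)\to\varphi(Y)\) as \((\varepsilon,\theta)\to0\). Fix \(\varepsilon\) and an open interval \(\Theta\ni0\) such that \(g_\theta(0)\ne g_\theta(1)\) for all \(\theta\in\Theta\).

If \(\chi\) is the density of \(\varepsilon\bV\), then \(P_1-P_0\) has the density
\[
 \delta(\bx)=(1-\varepsilon)\bigl[\E\chi(\bx-Y\be_1)-\E\chi(\bx-X\be_1)\bigr],\qquad\delta\in C_c^\infty(\R^p).
\]
The integral \(\int x_1^j\chi(\bx-a\be_1)\dd x_1\) is a polynomial in \(a\) of degree at most \(j\). Hence \(\int x_1^j\delta(\bx)\dd x_1=0\) for \(0\le j\le N\) on every line parallel to \(\be_1\). Integrating \(N\) times along these lines therefore preserves compact support, and
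\[
 \delta=\partial_1^N\Psi\qquad\text{for some }\Psi\in C_c^\infty(\R^p).
\]

\medskip\noindent
\emph{Step 2: One law that is sensitive in \(N+1\) directions.}
Fix \(\theta\in\Theta\), and let \(H_t\) be the distribution function of \(\bu_\theta^\top P_t\). It is continuous and strictly increasing. There is a compact interval \(I\) outside whose interior \(H_t\) does not depend on \(t\). On \(I\), the Gaussian component gives \(H_t'\ge c>0\). The map \(R:=H_s^{-1}\circ H_t\) transports \(\bu_\theta^\top P_t\) to \(\bu_\theta^\top P_s\). It is the identity outside \(I\), maps \(I\) into itself, and satisfies there
\[
 c|R(x)-x|\le|H_s(R(x))-H_s(x)|=|H_t(x)-H_s(x)|\le|t-s|.
\]
By Lemma~\ref{lem:regular}, \(g_\theta\) is Lipschitz. As it is not constant, the set
\[
 A_\theta:=\{t\in(0,1):g_\theta'(t)\text{ exists and is nonzero}\}
\]
has positive Lebesgue measure. Since \(\Theta\) is uncountable, there is \(a>0\) such that infinitely many \(A_\theta\) have measure at least \(a\). The measures of finitely many of them then add up to more than \(N\). So some point \(t^*\) lies in \(A_{\theta_0},\dots,A_{\theta_N}\) for distinct \(\theta_0,\dots,\theta_N\).

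\medskip\noindent
\emph{Step 3: Moving one marginal at a time.}
For \(l\ne j\) let \(\bv_{jl}:=(\theta_l\be_1-\be_2)/(\theta_l-\theta_j)\). Then \(\bu_{\theta_j}^\top\bv_{jl}=1\) and \(\bu_{\theta_l}^\top\bv_{jl}=0\). Define
\[
 \sigma_j:=\Bigl(\prod_{l\ne j}\partial_{\bv_{jl}}\Bigr)\Psi,\qquad j=0,\dots,N.
\]
For smooth \(f:\R\to\R\) and any vectors \(\bu,\bv_1,\dots,\bv_N\), integration by parts gives
\[
 \int f(\bu^\top\bx)\,\partial_{\bv_1}\cdots\partial_{\bv_N}\Psi\dd\bx
 =(-1)^N\prod_{i=1}^N(\bu^\top\bv_i)\int f^{(N)}(\bu^\top\bx)\,\Psi\dd\bx.
\]
Thus the signed measure with density \(\sigma_j\) has total mass zero. Its marginal in direction \(\bu_{\theta_l}\) vanishes for \(l\ne j\). Its marginal in direction \(\bu_{\theta_j}\) equals that of \(P_1-P_0\), because \(\bu_{\theta_j}^\top\be_1=1\).

The density of \(P_{t^*}\) is bounded away from zero on the support of \(\Psi\). For small \(h>0\), we therefore have
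\[
 Q_{\bs}:=P_{t^*}+\sum_{j=0}^Ns_j\sigma_j\dd\bx\in\cP_p^+\qquad\text{for all }\bs\in[-h,h]^{N+1},
\]
and
\begin{equation}\label{eq:decoupled}
 \varphi(\bu_{\theta_j}^\top Q_{\bs})=g_{\theta_j}(t^*+s_j),\qquad j=0,\dots,N.
\end{equation}

\medskip\noindent
\emph{Step 4: The summary is too short.}
Since \(g_{\theta_j}'(t^*)\ne0\), we can decrease \(h\) so that \(g_{\theta_j}(t^*+h)\ne g_{\theta_j}(t^*-h)\) for every \(j\). The law \(Q_{\bs}\) is a mixture of the laws at the corners of the cube, with weights continuous in \(\bs\). So \(\bs\mapsto S(Q_{\bs})\) is continuous. By the Borsuk--Ulam theorem, \(S(Q_{\bs})=S(Q_{-\bs})\) at some boundary point \(\bs\). One coordinate of this point satisfies \(|s_j|=h\). Then \eqref{eq:determines} and \eqref{eq:decoupled} give \(g_{\theta_j}(t^*+h)=g_{\theta_j}(t^*-h)\). This contradiction proves the claim.

\medskip\noindent
\emph{Step 5: The form of the cuts.}
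Lemma~\ref{lem:order} now gives the necessity in (ii) and the two inclusions. Suppose that every nonzero \(D_\alpha\) has order two, as it must when \(2\le r<4\). Then \(D_\alpha\) takes a single value \(\rho_p(\alpha)\ge0\) on variables with mean zero and variance one. Hence \(D_\alpha(X)=\rho_p(\alpha)\|X-\E X\|_2\), and \eqref{eq:representation} becomes \eqref{eq:mahalanobis}. The cuts of \(\Phi_p(\gamma)\) are the centered balls of radii \(\rho_p(\alpha)\), so \(\rho_p\) is a radial profile and is unique.

\medskip\noindent
\emph{Sufficiency.}
Formula \eqref{eq:representation} with \(\bu=\pm\be_1\) gives marginal neutrality. By Lemma~\ref{lem:order}(i), the raw moments of order at most \(r\) form a summary that determines \(\Phi_p\). Finally, \eqref{eq:mahalanobis} is a special case of this representation.
\end{proof}

\subsection{Linear summaries}

When the statistics are expectations and the law has a density, no requirement beyond affine consistency is needed.

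\begin{theorem}[Characterization without marginal neutrality]\label{thm:linear}
Let \(\Phi\) be affine-consistent, let \(p\ge1\), and let a linear summary determine \(\Phi_p\). On the absolutely continuous laws in \(\cP_p\), the map \(\Phi_p\) is a function of the moments of order at most \(r\). If \(2\le r<3\), it equals \(\Ell(\bmu,\bSigma,\rho_p)\) on these laws, for a radial profile \(\rho_p\).
\end{theorem}

\begin{proof}
In this proof all laws are absolutely continuous members of \(\cP_p\), and functions that agree almost everywhere are identified. Let \(V\) be spanned by the \(f_i\) and the polynomials of degree at most \(r\). For invertible affine \(T\), put \(V_T:=\{f\circ T:f\in V\}\). If \(P\) and \(Q\) give the same integrals on one \(V_T\), then \(S(TP)=S(TQ)\), and so \(\Phi_p(P)=\Phi_p(Q)\).

\smallskip\noindent
\emph{Step 1: The invariant part of \(V\).}
The space \(W:=\bigcap_TV_T\) consists of locally integrable functions and is invariant under translations and dilations. Being finite-dimensional, it is closed as a space of distributions, so each \(\partial_i\) maps it into itself. If \(\zeta\) is a complex eigenvalue of \(\partial_i\) on \(W\), dilation shows that \(a\zeta\) is one for every \(a>0\). Hence each \(\partial_i\) is nilpotent, and \(W\) consists of polynomials. A polynomial of degree \(n>r\) is not integrable under the law with density proportional to \((1+\|\bx\|)^{-p-n}\), which lies in \(\cP_p^+\). So \(W\) is the space of polynomials of degree at most \(r\).

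\smallskip\noindent
\emph{Step 2: Positive densities.}
Let \(E\) be a finite sum of spaces \(V_T\). The functionals \(f\mapsto\int f\dd Q\) with \(Q\in\cP_p^+\) form a convex subset \(O_E\) of the affine space \(\{\ell\in E^*:\ell(1)=1\}\). We use the following fact.
\begin{quote}
\((*)\) If no nonzero \(f\in E\) vanishes \(P\)-almost surely, the functional of \(P\) lies in the interior of \(O_E\).
\end{quote}
Otherwise separation gives a nonzero \(f\in E\) with \(\int f\dd P=0\le\int f\dd Q\) for all \(Q\in\cP_p^+\). Then \(f\ge0\) almost everywhere, and \(f=0\) almost surely under \(P\), a contradiction. In particular, \(O_E\) is open.

Choose \(T_1,\dots,T_n\) with \(W=\bigcap_iV_{T_i}\), and take \(E:=\sum_iV_{T_i}\). On \(\cP_p^+\), the map \(\Phi_p\) induces a function on \(O_E\) that is unchanged by shifts in any one annihilator \(V_{T_i}^\perp\). Every small element of \(W^\perp=\sum_iV_{T_i}^\perp\) is a sum of small elements of these annihilators. The function is thus locally constant, hence constant, on each convex set \(O_E\cap(\ell+W^\perp)\). This proves the first assertion on \(\cP_p^+\).

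\smallskip\noindent
\emph{Step 3: Arbitrary densities.}
Choose a ball \(B\) such that restriction to \(B\) is injective on \(V\). The unit sphere of \(V\) in \(L^1(B)\) is compact and hence uniformly integrable. So there is \(\eta>0\) such that every nonzero \(f\in V\) is nonzero on a subset of \(B\) of measure at least \(\eta\). Let \(A\) be the set where the density of \(P\) is positive. By Lebesgue's density theorem, \(B\setminus TA\) has measure less than \(\eta\) for some invertible affine \(T\). Then \((*)\) applies with \(E=V_T\). It yields \(Q\in\cP_p^+\) with the same integrals as \(P\) on \(V_T\), and thus with the same moments and the same fuzzy vector. The first assertion follows.

If \(2\le r<3\), we get \(\Phi_p(P)=\Phi_p(T\gamma)=T\cdot\Phi_p(\gamma)\) for \(T(\bx)=\bmu+\bSigma^{1/2}\bx\). As in \cite{SS}, the cuts of \(\Phi_p(\gamma)\) are compact, convex and orthogonally invariant, so they are centered balls.
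\end{proof}

\subsection{Role of the assumptions}\label{sec:role}

The following constructions are all affine-consistent. They show that the hypotheses and the ranges of \(r\) in the two theorems are needed.

\paragraph{Marginal neutrality without finite determination}
The crisp set \(\bmu+\cZ_1(P)\) is marginally neutral and is not of the form \eqref{eq:mahalanobis}. It is determined by any injection of \(\cP_p^\circ\) into \(\R\), and such injections exist by cardinality. So the continuity in Definition~\ref{def:summary} cannot be dropped either.

\paragraph{Finite determination without marginal neutrality}
For \(P\in\cP_p^\circ\), put
\[
 \bv_j(P):=\E\bigl[\|\bSigma^{-1/2}(\bX-\bmu)\|^j(\bX-\bmu)\bigr],
\]
and take the Minkowski sum of the unit Mahalanobis ellipsoid and the segment from \(0\) to \(\bv_j(P)\). The vector is nonzero, for instance, if the coordinates are independent, the first is Bernoulli with a small success probability, and the others are normal. For \(j=1\) and \(r\ge2\), this crisp set is determined by the summary \((\bmu,\bSigma,\bv_1)\). For \(j=2\) and \(r\ge3\), it is determined by the moments up to order three. Hence the bound \(r<3\) in Theorem~\ref{thm:linear} is sharp.

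\paragraph{Fourth moments}
For \(r\ge4\), the crisp set \(\bmu+\cZ_4(P)\) satisfies all requirements of Definition~\ref{def:axioms}. It is not a Mahalanobis ellipsoid when two coordinates have different kurtoses. Hence the bound \(r<4\) in Theorem~\ref{thm:main}(i) is sharp.

\paragraph{Rank one}
For \(p=1\), marginal neutrality is no restriction. The interval \(\bmu+\cZ_1(P)\) is determined by the two statistics \(\E X\) and \(\E|X-\E X|\). So Theorem~\ref{thm:main} fails at rank one.

\paragraph{Laws without a density}
Let \(r\ge2\). Assign to \(P\in\cP_p^\circ\) the convex hull of its support if this consists of \(p+1\) points, and the unit Mahalanobis ellipsoid otherwise. Let \(S\) list the moments up to order two and the expectations of \(q(\bx)/(1+\|\bx\|^2)^2\) for all monomials \(q\) of degree at most four. Suppose that \(P\) is supported on \(p+1\) points, with barycentric coordinates \(\beta_i\), and that \(S(Q)=S(P)\). Then \(\sum_{i<j}\beta_i^2\beta_j^2=0\) almost surely under \(Q\). So \(Q\) is supported on the same points, and equality of the means gives \(Q=P\). The linear summary \(S\) therefore determines this construction, and Theorem~\ref{thm:linear} does not extend to all laws.

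\section{Characterizing the ellipsoid through carrying}\label{sec:carrying}

A \emph{selection} of \(\xi\) is a random vector \(\bY\), defined jointly with a uniform level \(U\), such that \(\bY\in C_U(\xi)\) almost surely. We say that \(\Phi_p\) \emph{carries} a summary \(S\) if, for every \(P\in\cP_p^\circ\), the fuzzy vector \(\Phi_p(P)\) has a selection whose law \(Q\) lies in \(\cP_p^\circ\) and satisfies \(S(Q)=S(P)\). For \(S=(\bmu,\bSigma)\) this is the notion introduced in \cite{SS}. We use \cite[Theorem~4.1(i)]{SS}, which states that, for \(\bSigma\) of rank \(p\ge1\), the fuzzy vector \(\Ell(\bmu,\bSigma,\rho)\) has a selection with moments \((\bmu,\bSigma)\) if and only if \(\int_0^1\rho(\alpha)^2\dd\alpha\ge p\).

In this section and the next, \(r\ge2\) and \(p\ge2\). We call \(\Phi\) \emph{admissible} if it is affine-consistent, and marginally neutral and finitely determined at rank \(p\). If its spread functionals are not all zero, its \emph{order} is the largest of the even numbers \(k(\alpha)\) in Theorem~\ref{thm:main}(ii). Step 5 of that proof shows that \eqref{eq:mahalanobis} holds unless the order is at least four.

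\begin{lemma}[Linear summaries contain the moments]\label{lem:span}
Let \(\Phi\) be admissible of order \(k\), and let the linear summary given by \(f_1,\dots,f_N\) determine \(\Phi_p\). Then every polynomial of degree at most \(k\) is a linear combination of \(1,f_1,\dots,f_N\), identically on \(\R^p\).
\end{lemma}

\begin{proof}
Take \(\alpha\) with \(k(\alpha)=k\), and write \(\E X+D_\alpha(X)=H(\mm(X))\). Let \(\Lambda\) be the set of \(\blambda\in\R^k\) such that \(H(\mm+t\blambda)=H(\mm)\) whenever both arguments lie in \(\Omega_{1,k}\). It is invariant under scalar multiplication, and it is closed because \(H\) is continuous on this open set.

For \(a>0\), the substitution \(X\mapsto aX+b\) induces an affine bijection of \(\Omega_{1,k}\) and turns \(H\) into \(aH+b\). The linear part of this bijection therefore preserves \(\Lambda\). Suppose that \(0\ne\blambda\in\Lambda\). A shift by \(b\) changes the last entry to \(\sum_{j=1}^k\binom kjb^{k-j}\lambda_j\), so we may assume \(\lambda_k\ne0\). Dilating and rescaling gives \((a^{j-k}\lambda_j)_j\in\Lambda\). Letting \(a\to\infty\) yields \(\be\in\Lambda\), contrary to Lemma~\ref{lem:order}(ii). Thus \(\Lambda=\{0\}\).

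Let \(\nu\) be a finitely supported signed measure that annihilates \(1,f_1,\dots,f_N\). Fix \(\bu\ne0\) and \(\mm\in\Omega_{1,k}\), and put \(\lambda_j:=\int(\bu^\top\bx)^j\dd\nu\). Take a finitely supported \(P'\in\cP_p^\circ\) whose support contains that of \(\nu\). For small \(\eta>0\), the vector \((\mm-\eta\,\mm(\bu^\top P'))/(1-\eta)\) lies in \(\Omega_{1,k}\), so it equals \(\mm(\bu^\top P'')\) for a compactly supported law \(P''\). The mixture \(P:=\eta P'+(1-\eta)P''\) satisfies \(\mm(\bu^\top P)=\mm\).

For small \(|t|\), the measure \(P+t\nu\) lies in \(\cP_p^\circ\) and has the same summary as \(P\). Hence \(H(\mm+t\blambda)=H(\mm)\). Since \(\mm\) was arbitrary and \(\Omega_{1,k}\) is convex, \(\blambda\in\Lambda=\{0\}\). Powers of linear forms span the polynomials, so \(\nu\) annihilates every polynomial of degree at most \(k\). A function outside a finite-dimensional function space can be separated from it by a finitely supported signed measure, and the lemma follows.
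\end{proof}

\begin{theorem}[Carrying forces the ellipsoid]\label{thm:carrying}
Let \(2\le r<\infty\) and \(p\ge2\), and let \(\Phi\) be affine-consistent and marginally neutral at rank \(p\). The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some linear summary determines \(\Phi_p\) and is carried by it.
\item Some summary determines both \(\Phi_p\) and the covariance, and is carried by \(\Phi_p\).
\item \(\Phi\) has the form \eqref{eq:mahalanobis} with \(\int_0^1\rho_p(\alpha)^2\dd\alpha\ge p\).
\end{enumerate}
\end{theorem}

\begin{proof}
By the result of \cite{SS} quoted above, (iii) implies (i) with the moments up to order two as summary. Under (i) or (ii), \(\Phi\) is admissible, and \(D_0\ne0\) because a singleton has no selection of rank \(p\). So the order is at least two, and Lemma~\ref{lem:span} shows that (i) implies (ii).

Assume (ii). Let \(X\in L^r\) be centered and nonconstant, and let \(P\in\cP_p^\circ\) have first marginal \(\law(X)\). Let \(Q\in\cP_p^\circ\) be the law of a selection of \(\Phi_p(P)\) with \(S(Q)=S(P)\), and let \(Y\) be the centered first coordinate of this selection. Then \(\|Y\|_2=\|X\|_2\). Since \(\Phi_p(Q)=\Phi_p(P)\), the law \(Q\) is concentrated on the \(0\)-cut of its own fuzzy vector, so \(-D_0(-Y)\le Y\le D_0(Y)\). With \(L\) the Lipschitz constant of \(D_0\),
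\[
 \|Y\|_\infty\le L\|Y\|_r\le L\|Y\|_\infty^{1-2/r}\|Y\|_2^{2/r},
\]
and hence \(\|Y\|_\infty\le L^{r/2}\|X\|_2\). Computing the width of the common \(0\)-cut in direction \(\be_1\) from \(P\) and from \(Q\) gives, for every \(\alpha\),
\[
 D_\alpha(X)\le D_0(X)+D_0(-X)=D_0(Y)+D_0(-Y)\le2L^{1+r/2}\|X\|_2.
\]
By Lemma~\ref{lem:order}(iii), no \(D_\alpha\) has order above two. Thus \eqref{eq:mahalanobis} holds. The equality \(\Phi_p(Q)=\Phi_p(P)\) now shows that \(Q\) also has the mean of \(P\), and the quoted result gives the integral bound.
\end{proof}

In particular, for \(3\le k\le r\) and \(p\ge2\), no admissible construction carries all moments up to order \(k\) while being determined by them. Indeed, the theorem would make it a Mahalanobis construction, and the moment-matching selections of such a construction have bounded skewness. The next example shows that the restriction on the summary in (i) and (ii) is needed.

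\begin{example}[Carrying without the covariance]
Let \(r\ge4\), and let \(S\) consist of the mean and the central moments of order exactly four. It determines the crisp construction \(\bmu+p\,\cZ_4(P)\), which also carries it. To see this, use John's theorem \cite{RSchneider} to choose coordinates in which \(\bmu=0\) and \(\cZ_4(P)\) lies between the centered balls of radii \(1\) and \(\sqrt p\). The number \(a:=(\E\|\bX\|^4)^{1/4}\) satisfies \(a^2\le\sum_i\|X_i\|_4^2\le p^2\). Draw \(\bx\) from the law \(a^{-4}\|\bx\|^4P(\mathrm d\bx)\), and let \(\bY=\pm a\bx/\|\bx\|\) with an independent fair sign. Then \(\bY\) has mean zero and the fourth moments of \(\bX\), and hence rank \(p\). Since \(\|\bY\|=a\le p\), it is a selection.
\end{example}

\section{Sparsest summaries}\label{sec:count}

For \(r\ge4\), admissible constructions need not be ellipsoidal. We now determine the least number of statistics that a construction of a given order requires.

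\begin{theorem}[Length of a summary]\label{thm:count}
Let \(2\le r<\infty\) and \(p\ge2\). Let \(\Phi\) be admissible, and let a summary \(S\) of length \(N\) determine \(\Phi_p\).
\begin{enumerate}[label=(\roman*)]
\item If \(\Phi\) has order \(k\), then \(N\ge p+\binom{p+k-1}{k}\). If moreover \(S\) is linear, then \(N\ge\binom{p+k}{k}-1\). For every even \(k\) with \(2\le k\le r\), the crisp construction \(\bmu+\cZ_k(P)\) attains both bounds.
\item If \(N<p+\binom{p+3}{4}\), or if \(S\) is linear and \(N<\binom{p+4}{4}-1\), then \(\Phi\) has the form \eqref{eq:mahalanobis}. For \(r\ge4\), neither threshold can be raised.
\end{enumerate}
\end{theorem}

\begin{proof}
The bound for linear summaries follows from Lemma~\ref{lem:span} by counting dimensions.

For the general bound, take \(\alpha\) with \(k(\alpha)=k\), and let \(F\) represent \(D_\alpha\). Let \(\mm_0\in\Omega_{1,k}\) be the moment vector of a standard normal variable. By Lemma~\ref{lem:order}(ii), \(t\mapsto F(\mm_0+t\be)\) is strictly increasing on some interval \((t_0,\infty)\) with \(t_0\ge0\).

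Let \(\mathcal H\) be the space of homogeneous polynomials of degree \(k\) on \(\R^p\), which has dimension \(\binom{p+k-1}{k}\). For \((\bb,q)\in\R^p\times\mathcal H\), prescribe moments as follows. The mean is \(\bb\), the central moments of order less than \(k\) are those of \(\gamma\), and
\[
 \E\bigl(\bu^\top(\bX-\bb)\bigr)^k=\int(\bu^\top\bx)^k\dd\gamma+q(\bu).
\]
The corresponding vector of raw moments is continuous in \((\bb,q)\). The polynomial \(q_0(\bu):=(t_0+1)\|\bu\|^k\) equals \(\E(\bu^\top\bV)^k\) for \(\bV\) uniform on a suitable centered sphere. By Lemma~\ref{lem:moments}(i) and (ii), the vector prescribed by \((0,q_0)\) thus lies in \(\Omega_{p,k}\). By part (iii), on a neighborhood of \((0,q_0)\) the prescribed moments are realized by laws \(P_{\bb,q}\in\cP_p^+\) for which \(S(P_{\bb,q})\) is continuous. Shrink the neighborhood so that \(q>t_0\) on the unit sphere. For unit vectors \(\bu\),
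\[
 s_{\Phi_p(P_{\bb,q})}(\alpha,\bu)=\bu^\top\bb+F(\mm_0+q(\bu)\be).
\]
Since \(k\) is even, the odd part of this function of \(\bu\) determines \(\bb\), and its even part determines \(q\). So \((\bb,q)\mapsto S(P_{\bb,q})\) is a continuous injection of a nonempty open set into \(\R^N\). The Borsuk--Ulam theorem gives \(N\ge p+\dim\mathcal H\).

The construction \(\bmu+\cZ_k(P)\) is admissible, and its order is exactly \(k\) by Lemma~\ref{lem:order}(iii). It is determined by the mean together with the central moments of order \(k\), and also by the raw moments of orders \(1,\dots,k\). These summaries have the two stated lengths. This proves (i). Both bounds increase with \(k\), so the hypothesis of (ii) excludes every order \(k\ge4\). The case \(k=4\) shows sharpness.
\end{proof}

\begin{example}[Ten variables]
For \(p=10\) and \(r\ge4\), the Mahalanobis construction uses \(65\) numbers. An admissible construction determined by at most \(724\) statistics, or by at most \(999\) expectations, is still a Mahalanobis construction at that rank. With \(725\) statistics, or \(1000\) expectations, the body \(\bmu+\cZ_4(P)\) becomes available.
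\end{example}

\section{Conclusion}\label{sec:conclusion}

In rank at least two, the Mahalanobis geometry of \cite{SS} does not depend on the decision to report the mean and the covariance. On laws with finite variance, affine consistency and marginal neutrality lead to it from any finite list of statistics that are continuous along mixtures. Third moments change nothing. Other cuts become possible once fourth moments exist. They then require a longer summary, and the resulting constructions cannot carry a determining summary that is linear or includes the covariance.

\paragraph{Scope and further research}
Theorem~\ref{thm:main} requires the construction to be defined on all laws with a finite moment of order \(r\), and it is false at rank one. We have not treated \(r=1\) or the class of compactly supported laws. For \(r\ge4\), the theorem reduces the problem to spread functionals of even order and determines each of them up to constant factors, but it does not parametrize them. An explicit list at order four would describe every way in which skewness and kurtosis can shape a marginally neutral fuzzy vector.

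\end{document}
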